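# AN 18/17 BARRIER FOR INEQUALITIES WITH SMALL COEFFICIENTS IN LOW-CONNECTIVITY NETWORK DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inequalities of Grötschel, Monma, and Stoer for survivable network design have coefficients of absolute value at most 2. This paper studies the relaxation given by *all* valid inequalities with integer coefficients of absolute value at most $K$. For every $\varepsilon>0$ and every $K$, an instance with three special nodes and $O_\varepsilon(K^2)$ nodes is constructed on which this relaxation has integrality gap at least $18/17-\varepsilon$. This holds for edge- and node-connectivity if optional nodes are allowed, and for node-connectivity also without them. The instances belong to a class equivalent to the Steiner tree problem with three terminals. On that class the gap is at most $\frac{18}{17}(1+36/K)$, so the constant is exact there. In contrast, for node-connectivity in simple graphs with two special nodes and no optional nodes, the trivial, partition, and node-partition inequalities describe the polytope completely.

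**Key words.** survivable networks, Steiner trees, integrality gap, polyhedral combinatorics

**AMS subject classifications.** 05C40, 90C27, 90C57

## 1. Introduction

Cutting plane methods design survivable communication networks very effectively. Grötschel, Monma, and Stoer [GMS] studied partition, node-partition, lifted two-cover, and comb inequalities for this purpose, and reported gaps below one percent on telephone networks. It is natural to hope that further classes of the same kind would make the gap as small as desired, at least when few offices need protection. We show that they cannot.

Let $G=(V,E)$ be a graph with node types $r\in\{0,1,2\}^V$. Nodes of types 0, 1, and 2 are called **optional**, **ordinary**, and **special**. A set $F\subseteq E$ is feasible for the **2ECON** (respectively, **2NCON**) problem if it contains $\min\{r_s,r_t\}$ edge-disjoint (respectively, internally node-disjoint) paths between any two nodes $s,t$. The convex hulls of the incidence vectors $\chi^F$ of the feasible sets are $2\mathrm{ECON}(G;r)$ and $2\mathrm{NCON}(G;r)$. We write $x(F):=\sum_{e\in F}x_e$ and $\alpha^+:=\max\{\alpha,0\}$, and $\delta(v)$ denotes the set of edges at $v$.

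For a polytope $P\subseteq[0,1]^E$ and an integer $K\ge1$, let $P^{(K)}$ be the set of points that satisfy every inequality $a^Tx\ge b$ valid for $P$ with $a\in\{-K,\dots,K\}^E$. The right-hand side is unrestricted. For costs $c\ge0$ with positive optimum, put
$$\operatorname{gap}_K(P,c):=\frac{\min\{c^Tx\mid x\in P\}}{\min\{c^Tx\mid x\in P^{(K)}\}}.$$
All the classes named above hold on $P^{(2)}$. A lower bound on $\operatorname{gap}_K$ also applies to every other class with coefficients bounded by $K$, however hard it is to separate.

Our main result locates a threshold at $18/17\approx1.059$. With three special nodes and the others optional, any fixed guarantee below $18/17$ requires coefficients of order at least $\sqrt{|V|}$. For 2NCON the same holds when the other nodes are ordinary. On the hub instances of §2, which include our examples, every fixed guarantee above $18/17$ is attained with bounded coefficients.

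Several earlier results are related. Exact descriptions of Steiner polyhedra are known to need large coefficients [Fi], [Go], but this does not rule out good approximations with small ones. For Steiner cut dominants, the coefficients are bounded in terms of the number of terminals [CK]. Vicari [V] uses grids in a simplex to show that the bidirected cut relaxation has gap at least $12/11$ with three terminals. He also shows that a compact strengthening of it is exact in this case, so our barrier is not caused by computational hardness. Our graph starts from a similar grid.

The closest idea is due to Chen and Tan [CT]. They observe that three-dimensional $\ell_\infty$ geometry cannot be coarsened without loss, and derive a lower bound of $1+10^{-18}$ for contraction-based flow sparsifiers with six terminals. We exploit the same phenomenon and determine the loss exactly in our setting. On the positive side, the cut and partition inequalities are known to suffice for 2ECON with $r\in\{1,2\}^V$ on certain series-parallel graphs [DKM].

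In §2 we reduce the question to three terminals, and §3 contains two analytic lemmas. The lower bound is proved in §4 and the matching upper bound in §5. The complete description for two special nodes is given in §6.

## 2. Reduction to three terminals

Let $H$ be a connected graph with terminals $t_1,t_2,t_3$ and costs $c\ge0$. A **connector** is an edge set that has all terminals in one component. Let $\mathrm{ST}(H)$ be the convex hull of the incidence vectors of connectors. Every connector contains three edge-disjoint, possibly trivial, paths from one node to the three terminals. We call this node a **center** and the paths **legs**.

A **hub instance** arises from $H$ by giving the terminals type 2 and adding a node $o$ with a set $Z$ of edges of cost zero, in one of two ways.

- (A) $Z$ joins $o$ to the three terminals. All nonterminals have type 0, and $P$ is $2\mathrm{ECON}(G;r)$ or $2\mathrm{NCON}(G;r)$.
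- (B) $Z$ joins $o$ to all nodes of $H$. All nonterminals have type 1, and $P$ is $2\mathrm{NCON}(G;r)$.

**LEMMA 2.1.** (a) *Every hub instance satisfies $\operatorname{gap}_K(P,c)=\operatorname{gap}_K(\mathrm{ST}(H),c)$.*

(b) *A point $x\in[0,1]^{E(H)}$ lies in $\mathrm{ST}(H)^{(K)}$ if it satisfies all valid inequalities with coefficients in $\{0,\dots,K\}$.*

*Proof.* (a) The union of a connector and $Z$ is feasible. Conversely, if $F$ is feasible, then $F\setminus Z$ is a connector. In case (B) this follows by deleting $o$. In case (A), some component of $F\setminus Z$ would otherwise contain exactly one terminal, and at most one edge of $F$ would leave it.

Hence setting $x_e=1$ on $Z$ maps $\mathrm{ST}(H)$ into $P$ and $\mathrm{ST}(H)^{(K)}$ into $P^{(K)}$. Deleting these coordinates gives maps in the other direction. All these maps preserve cost.

(b) Let $a^Tx\ge b$ be valid, and let $D$ be the set of edges with $a_e<0$. Supersets of connectors are connectors, so $\sum_{e\notin D}a_ex_e\ge b-a(D)$ is valid. Together with $x\le1$ it implies $a^Tx\ge b$. □

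## 3. Functions with sparse gradients

An inequality with small coefficients will give us integer-valued functions on a large grid that change value on only a small part of it. We need to know that such functions behave as if their gradient matrix had rank one. This is in the spirit of Alberti's rank-one theorem [A] and of the vanishing mass conjecture (see [BIR]). We do not claim the principle as new, and we prove the version that we use.

Let $u_1:=(1,0)$, $u_2:=(0,1)$, and $u_3:=(-1,-1)$. For a $2\times2$ matrix $g$ with rows $g_1,g_2$, put
$$\Omega(g):=\min\{g_1\cdot u_2,\ g_1\cdot u_3,\ g_2\cdot u_1,\ g_2\cdot u_3\}.$$
This function is concave and positively homogeneous, and $|\Omega(g)|\le2|g|$, where $|\cdot|$ is the Euclidean norm. If the four numbers in the minimum are $n_1,\dots,n_4$, then $\det g=n_1n_4+n_2n_3+n_2n_4$. Therefore
$$\Omega(g)>\beta>0\quad\Longrightarrow\quad\det g>3\beta^2.\tag{3.1}$$

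Let $\Gamma_\tau(z):=(4\pi\tau)^{-1}e^{-|z|^2/4\tau}$ be the heat kernel. Integrals without limits are over $\mathbb R^2$. Constants in $O(\cdot)$ are absolute.

**LEMMA 3.2.** *For every $\eta>0$ there is $\theta_0\in(0,1)$ with the following property. Let $T>0$, and let $g$ be the gradient matrix of a smooth, compactly supported map $\mathbb R^2\to\mathbb R^2$. If $g$ vanishes outside a set of area at most $\theta_0T$, then*
$$\int\big(\Omega(g)*\Gamma_T\big)^+\le\eta\int|g|.$$

*Proof.* We may assume $\int|g|=1$. For $\tau>0$ define
$$\rho:=|g|*\Gamma_\tau,\qquad \sigma:=\log\rho,\qquad A:=\frac{g*\Gamma_\tau}{\rho},\qquad w:=\frac{\Omega(g)*\Gamma_\tau}{\rho}.$$
Then $\int\rho=1$, $|A|\le1$, and $|w|\le2$. Jensen's inequality gives $w\le\Omega(A)$. Fix $\beta\in(0,1)$ and $L\ge1$.

(1) The rows of $\rho A$ are gradients, so $\partial_2(\rho A_{i1})=\partial_1(\rho A_{i2})$. That is,
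$$A_{i1}\,\partial_2\sigma-A_{i2}\,\partial_1\sigma=\partial_1A_{i2}-\partial_2A_{i1},\qquad i=1,2.$$
Where $w>\beta$, we can solve this system for $\nabla\sigma$ by (3.1). Since $|A^{-1}|=|A|/\det A$, we get
$$|\nabla\sigma|\le\beta^{-2}|\nabla A|\quad\text{wherever }w>\beta.\tag{3.3}$$

(2) Let $v$ be $w$ or an entry of $A$. Let $\Psi(v,\sigma)$ be smooth and bounded for $|v|\le2$, together with its first two derivatives. Both $\rho$ and $\rho v$ solve the heat equation. Regard $\rho\Psi$ as a function of these two quantities, differentiate, and integrate by parts. This gives
$$\frac{d}{d\tau}\int\rho\Psi=-\int\rho\Big(\Psi_{vv}|\nabla v|^2+2\Psi_{v\sigma}\nabla v\cdot\nabla\sigma+(\Psi_{\sigma\sigma}+\Psi_\sigma)|\nabla\sigma|^2\Big).\tag{3.4}$$
There are no boundary terms: locally uniformly in $\tau>0$, the function $\rho$ has Gaussian decay, and the derivatives of $v$ and $\sigma$ grow at most polynomially.

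Taking $\Psi=v^2$, and using $0\le\int\rho v^2\le4$ for each of the five choices of $v$, we obtain
$$\int_0^T\!\!\int\rho\,\big(|\nabla w|^2+|\nabla A|^2\big)\le10.\tag{3.5}$$

(3) Choose a smooth convex function $\alpha$ that vanishes on $(-\infty,\beta]$ and satisfies $0\le\alpha'\le1$ and $\alpha(w)\ge w^+-2\beta$. Choose a smooth function $\nu:\mathbb R\to[0,1]$ that equals 1 up to $-\log T$, equals 0 from $L-\log T$ on, and has $|\nu'|,|\nu''|=O(1/L)$. Put
$$J(\tau):=\int\rho\,\alpha(w)\,\nu(\sigma).$$

In (3.4) for $J$, the first term contributes a nonpositive amount. The other terms vanish unless $w>\beta$, and each contains a derivative of $\nu$. Thus (3.3) and (3.5) give
$$J(T)\le J(\tau)+O\big(1/(L\beta^4)\big)\quad\text{for }0<\tau<T.$$

We have $J(\tau)\le2\int\min\{\rho,e^L/T\}$. As $\tau\to0$, the function $\rho$ tends to $|g|$ in $L^1$, so this bound tends to at most $2\theta_0e^L$. At time $T$ we have $\rho\le1/T$, hence $\nu(\sigma)=1$ and $J(T)\ge\int\rho w^+-2\beta$. Altogether,
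$$\int\big(\Omega(g)*\Gamma_T\big)^+\le2\beta+O\big(1/(L\beta^4)\big)+2\theta_0e^L.$$
Choose $\beta$, then $L$, and then $\theta_0$ so that each term is at most $\eta/3$. □

We now pass to the grid. Write $\Delta_if(z):=f(z+u_i)-f(z)$. For a map $h=(h_1,h_2)$ on $\mathbb Z^2$ define
$$\omega_h:=\min\{\Delta_2h_1,\ \Delta_3h_1,\ \Delta_1h_2,\ \Delta_3h_2\},\qquad \operatorname{Var}(h):=\sum_z\big(|\Delta_1h(z)|+|\Delta_2h(z)|\big).$$

**LEMMA 3.6.** *For every $\eta>0$ there is $\theta>0$ with the following property. Let $h:\mathbb Z^2\to\mathbb Z^2$ have finite support, and let $\zeta:\mathbb R^2\to[0,1]$ be $\ell$-Lipschitz. If $\ell^2\operatorname{Var}(h)\le\theta$, then*
$$\sum_{z\in\mathbb Z^2}\zeta(z)\,\omega_h(z)\le\eta\operatorname{Var}(h).$$

*Proof.* Let $U:=\operatorname{Var}(h)$. We may assume $U\ge1$. Note that $\sum_z|\omega_h(z)|=O(U)$. Extend $h$ and $\omega_h$ to be constant on the squares $z+[0,1)^2$. The formula defining $\omega_h$ then holds on all of $\mathbb R^2$.

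For $R\ge1$, let $\phi$ be a smooth probability density supported in the disk of radius $R$, with $\int|\nabla\phi|=O(1/R)$. Put $g:=\nabla(h*\phi)$. Then $\int|g|=O(U)$ and $\int|\nabla g|=O(U/R)$. By Taylor's formula, $\Delta_i(h*\phi)$ and $gu_i$ differ by $O(U/R)$ in $L^1$. Since the minimum is concave,
$$\omega_h*\phi\le\Omega(g)+e\quad\text{for some }e\ge0\text{ with }\int e=O(U/R).$$

Because $h$ is integer-valued, it jumps across at most $U$ unit segments. Hence $g$ vanishes outside a set of area at most $C_0R^2U$, for an absolute constant $C_0\ge1$. Take $\theta_0$ from Lemma 3.2 for the accuracy $1/R$, and set $T:=C_0R^2U/\theta_0$. That lemma gives
$$\int\zeta\cdot(\omega_h*\phi*\Gamma_T)\le O(U/R).$$

The extension and the two convolutions move the mass $\omega_h(z)$ a mean distance $O(R+\sqrt T)=O(\sqrt T)$ from $z$. So the last integral differs from $\sum_z\zeta(z)\omega_h(z)$ by at most
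$$O(\ell\sqrt T\,U)=O\big(R\sqrt{\theta/\theta_0}\;U\big).$$
Choose $R$ large and then $\theta$ small. □

## 4. The lower bound

Consider the linear forms
$$\lambda_1(z):=2z_1-z_2,\qquad\lambda_2(z):=2z_2-z_1,\qquad\lambda_3(z):=-z_1-z_2.$$
Their sum is zero, $\lambda_i(u_i)=2$, and $\lambda_i(u_j)=-1$ for $j\ne i$. Put $\|z\|:=\max_i|\lambda_i(z)|$. The hexagon $\|z\|\le m$ has area $m^2$, so the set $B_m$ of its integer points has size $m^2+O(m)$.

**DEFINITION 4.1.** The graph $H_N$ has the terminals $t_1,t_2,t_3$, the nodes $z\in B_N$, and a further node $\hat z$ for each $z\in B_{N-2}$. Its edges are as follows.

- Each $t_i$ is joined to each $z\in B_N$ at cost $4N+2\lambda_i(z)$.
- Each $\hat z$ is joined to $z$ at cost 1.
- Each $\hat z$ is joined to $z+u_1$, $z+u_2$, and $z+u_3$ at cost 3 each.

The three paths from $z$ through $\hat z$ to the points $z+u_i$ cost 12 together, whereas the four edges at $\hat z$ cost only 10. Our fractional point will pay 10 in place of 12 throughout the hexagon.

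**LEMMA 4.2.** *The minimum cost of a connector in $H_N$ is $12N$.*

*Proof.* The three terminal edges at any $z\in B_N$ cost $12N$. For the lower bound, define
$$\psi_i(z):=4N+2\lambda_i(z),\quad\psi_i(\hat z):=\psi_i(z)+1,\quad\psi_i(t_i):=0,\quad\psi_i(t_j):=6N\ \ (j\ne i).$$
Along the edges at $\hat z$ and at $t_i$, the function $\psi_i$ changes by exactly the cost. Along $t_jz$ with $j\ne i$ it changes by $2N-2\lambda_i(z)$. This is at most $4N+2\lambda_j(z)$, because the third form is at most $N$ at $z$.

A connector with center $v$ therefore costs at least $\sum_i\psi_i(v)$. This sum is at least $12N$ at every node. □

For $1\le m\le N-2$, let
$$X_m^i:=(B_m+u_i)\setminus B_m,\qquad Y_m^i:=B_m\setminus(B_m+u_i),\qquad X_m:=X_m^1\cup X_m^2\cup X_m^3.$$
We claim that
$$m\le|X_m|\le3m+O(1).\tag{4.3}$$
Indeed, at least $m$ horizontal lines meet $B_m$, and each contains a point of $X_m^1$. For the upper bound, every point of $X_m$ lies in $B_{m+2}$ and on one of the nine lines $\lambda_j=m+1$, $\lambda_j=m+2$, $\lambda_j=-m-1$. On such a line, within $B_{m+2}$, another form ranges over an interval of length $m+O(1)$, and it changes by 3 between consecutive integer points.

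Let $E_m$ consist of the edges in $\delta(\hat z)$ for $z\in B_m$ and of the edges $t_iz$ for $z\in(X_m\setminus X_m^i)\cup Y_m^i$, $i=1,2,3$. For any functions $f_1,f_2,f_3$ on $B_N$, the sum of $\Delta_if_i$ over $B_m$ equals the sum of $f_i$ over $X_m^i$ minus its sum over $Y_m^i$. Hence
$$\sum_{z\in X_m}\sum_{i=1}^3f_i(z)=\sum_{t_iz\in E_m}f_i(z)+\sum_{z\in B_m}\sum_{i=1}^3\Delta_if_i(z).\tag{4.4}$$
For $f_i=\psi_i$ this reads $12N|X_m|=c(E_m)+2|B_m|$. By (4.3),
$$c(E_m)\le\big(12N-\tfrac23m+O(1)\big)|X_m|.$$

Fix $0<\varepsilon<1/2$. Let $I$ be the set of integers $m$ with $(1-\varepsilon)N\le m\le N-2$, and put
$$M:=\sum_{m\in I}|X_m|,\qquad\bar x:=\frac{1+\varepsilon}{M}\sum_{m\in I}\chi^{E_m}.$$
For large $N$ we have $|I|\ge\varepsilon N/2$, $M\ge|I|N/2$, $0\le\bar x\le1$, and
$$c^T\bar x\le\big(\tfrac{34}{3}+O(\varepsilon)\big)N.\tag{4.5}$$

**LEMMA 4.6.** *There is $\gamma=\gamma(\varepsilon)>0$ such that, for all large $N$, the point $\bar x$ satisfies every inequality $a^Tx\ge b$ valid for $\mathrm{ST}(H_N)$ in which $a\ge0$ and $b$ are integral and $1\le b\le\gamma N$.*

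*Proof.* Let $f_i(v)$ be the smaller of $b$ and the distance from $t_i$ to $v$ under the lengths $a$. Then $f_i$ is integer-valued and changes by at most $a_e$ along any edge $e$. Three shortest paths from $v$ to the terminals form a connector, so $\sum_if_i(v)\ge b$. Put
$$h:=(f_2+f_3,\ f_1+f_3).$$

(1) Fix $z\in B_{N-2}$. Let $a_0$ be the coefficient of the edge from $\hat z$ to $z$, and $a_i$ that of the edge from $\hat z$ to $z+u_i$. For $\{i,j,k\}=\{1,2,3\}$ we have
$$\Delta_if_i(z)\le a_0+a_i,\qquad\Delta_jf_j(z)-\Delta_kf_j(z)\le a_j+a_k.$$
Adding these gives $\sum_l\Delta_lf_l(z)\le a(\delta(\hat z))+\Delta_k(f_j+f_k)(z)$. The four choices with $i\in\{1,2\}$ yield
$$\sum_l\Delta_lf_l(z)\le a(\delta(\hat z))+\omega_h(z).$$
Since $f_i(z)\le a_{t_iz}$, identity (4.4) now implies
$$b|X_m|-a(E_m)\le\sum_{z\in B_m}\omega_h(z).\tag{4.7}$$

(2) If the left-hand side of (4.7) is nonpositive for all $m\in I$, we are done. Otherwise let $\mu$ be the largest $m\in I$ for which it is positive. Then $a(E_\mu)=O(bN)$.

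Replace $h$ by zero on all of $\mathbb Z^2\setminus(B_\mu\cup X_\mu)$. This does not change $\omega_h$ on $B_\mu$. Each $z\in B_\mu$ contributes $O(a(\delta(\hat z)))$ to $\operatorname{Var}(h)$. Only $O(N)$ other points contribute, each $O(b)$. Thus $\operatorname{Var}(h)=O(bN)$.

(3) Define
$$\zeta(z):=\frac1{|I|}\sum_{m\in I,\ m\le\mu}\min\{1,(m+1-\|z\|)^+\}.$$
On $\mathbb Z^2$, the $m$th summand is the indicator function of $B_m$. The summands vary on nonoverlapping ranges of $\|z\|$, so $\zeta$ has Lipschitz constant $\ell=O(1/(\varepsilon N))$. Consequently $\ell^2\operatorname{Var}(h)=O(\gamma/\varepsilon^2)$.

Given $\eta>0$, Lemma 3.6 therefore applies if $\gamma$ is small enough. By (4.7) and the choice of $\mu$,
$$bM-\sum_{m\in I}a(E_m)\le|I|\sum_z\zeta(z)\omega_h(z)\le|I|\,\eta\cdot O(bN)\le O(\eta)\,bM.$$
Choose $\eta$ so that the last factor $O(\eta)$ is at most $\varepsilon/(1+\varepsilon)$. Then $a^T\bar x\ge b$. □

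**THEOREM 4.8.** *For every $\varepsilon>0$ there is a constant $C$ such that, for every $K\ge1$, some graph $H_N$ with at most $CK^2$ nodes satisfies*
$$\operatorname{gap}_K(\mathrm{ST}(H_N),c)\ge\frac{18}{17}-\varepsilon.$$
*The same bound holds for its hub instances. Thus it holds for 2ECON and 2NCON with three special nodes and all other nodes optional, and for 2NCON with three special nodes and all other nodes ordinary.*

*Proof.* The graph $H_N$ has a connector with three edges. So for $a\in\{0,\dots,K\}^{E(H_N)}$, the largest valid right-hand side is an integer between 0 and $3K$.

Take the least $N\ge3K/\gamma$ that is large enough for (4.5) and Lemma 4.6. Then $H_N$ has $O(N^2)=O_\varepsilon(K^2)$ nodes, and $\bar x\in\mathrm{ST}(H_N)^{(K)}$ by Lemma 2.1(b). By Lemma 4.2 and (4.5), the gap is at least
$$\frac{12}{34/3+O(\varepsilon)}=\frac{18}{17}-O(\varepsilon).$$
Rescale $\varepsilon$ and apply Lemma 2.1(a). □

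*Remark* 4.9. These hub instances are two-node-connected, and any two special nodes have at least three common neighbors. They therefore satisfy the standing assumptions (1.2) of [GMS].

## 5. The upper bound

We now show that no hub instance gives a larger constant. The required inequalities come from a random rounding of the sorted distances to the terminals.

**THEOREM 5.1.** *For every connected graph $H$ with three terminals, all costs $c\ge0$ with positive optimum, and every $K\ge1$,*
$$\operatorname{gap}_K(\mathrm{ST}(H),c)\le\frac{18}{17}\Big(1+\frac{36}{K}\Big).$$
*The same bound holds for all hub instances.*

*Proof.* Let $L$ be the minimum cost of a connector, $D_{ij}$ the distance between $t_i$ and $t_j$, and $D:=D_{12}+D_{13}+D_{23}$. For $\{i,j,k\}=\{1,2,3\}$ put
$$o_i:=D_{ij}+D_{ik}-L,\qquad\sigma:=L-D/2.$$
Two shortest paths from $t_i$ form a connector, so $o_i\ge0$. The legs of an optimal connector show that $\sigma\ge0$. Since $\sum_io_i=L-4\sigma$, we also have $\sigma\le L/4$.

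Let $\varphi_i(v):=\operatorname{dist}_c(t_i,v)-o_i$. View the edges as segments and extend $\varphi_i$ linearly along them. At every point,
$$\varphi_i+\varphi_j\ge D_{ij}-o_i-o_j=2\sigma,\qquad\varphi_1+\varphi_2+\varphi_3\ge L-\sum_io_i=4\sigma.\tag{5.2}$$
Let $p_1\le p_2\le p_3$ be the three values $\varphi_i$ in increasing order. By (5.2), $p_1(t_i)=\varphi_i(t_i)=-o_i$.

For two points $v,w$ write $\partial_i:=p_i(v)-p_i(w)$, and define
$$d(v,w):=\tfrac23\max\{|\partial_1|,|\partial_2|\}+\tfrac13\max\{|\partial_1|,|\partial_3|\}.$$
Then $d(v,w)$ is at least each of
$$\partial_1,\qquad\frac{2\partial_2-\partial_1}{3},\qquad\frac{\partial_3-\partial_1-\partial_2}{3},\qquad\frac{6\partial_2-\partial_1-2\partial_3}{9}.\tag{5.3}$$

(1) We show that the legs of any connector can be cut into six pieces such that the values of $d$ between the ends of the pieces sum to at least $17L/18$. Let $v$ be the center. Number the terminals so that $\varphi_i(v)=p_i(v)=:q_i$.

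The leg to $t_1$ is left whole. It contributes at least $q_1+o_1$.

On the leg to $t_2$, the function $\varphi_2-\min\{\varphi_1,\varphi_3\}$ starts nonnegative and ends nonpositive. Cut at one of its zeros, where $p_1=p_2=:\alpha$. Note that $\alpha\ge\sigma$ by (5.2). By the second and first bounds of (5.3), the two pieces contribute at least
$$\frac{2q_2-q_1-\alpha}{3}+\alpha+o_2\ \ge\ \frac{2q_2-q_1}{3}+\frac{2\sigma}{3}+o_2.$$

On the leg to $t_3$, the value $\varphi_3$ starts as the largest of the three and ends as the smallest. So the leg passes a point with sorted values $(\alpha_1,\beta_1,\beta_1)$ and then a point, possibly the same one, with sorted values $(\alpha_2,\alpha_2,\beta_2)$. Cut at both. By the third, fourth, and first bounds of (5.3), the three pieces contribute at least
$$\frac{q_3-q_1-q_2+\alpha_1}{3}+\frac{(4\beta_1-\alpha_1)-(5\alpha_2-2\beta_2)}{9}+\alpha_2+o_3.$$
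This equals
$$\frac{q_3-q_1-q_2}{3}+\frac29(\alpha_1+2\beta_1)+\frac29(2\alpha_2+\beta_2)+o_3,$$
and both expressions in parentheses are at least $4\sigma$ by (5.2).

The three legs together therefore contribute at least
$$\frac{q_1+q_2+q_3}{3}+\frac{22\sigma}{9}+L-4\sigma\ \ge\ L-\frac{2\sigma}{9}\ \ge\ \frac{17L}{18}.$$

(2) Let $h_1,\dots,h_6$ be the functions $p_1+p_2$ and $p_1-p_2$, each taken twice, and $p_1+p_3$ and $p_1-p_3$, each taken once. Then
$$\sum_j|h_j(v)-h_j(w)|=6\,d(v,w).$$
Put $\kappa:=3(K+36)/(17L)$ and choose $\xi$ uniformly in $[0,1)$. Let the integer $a_e$ be the sum over $j$ of the total variation of $\lfloor\kappa h_j+\xi\rfloor$ along the edge $e$.

Each edge splits into finitely many segments on which the order of the $\varphi_i$ is fixed. On such a segment every $h_j$ is linear, and every $p_i$ changes by at most the segment's share of $c_e$. Hence $\mathbb E\,a_e\le6\kappa c_e$.

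Rounding loses at most 1 for each function on each piece in (1). So, for every $\xi$, every connector $F$ satisfies
$$a(F)\ge6\kappa\cdot\frac{17L}{18}-36=K.$$
Thus $\sum_e\min\{a_e,K\}\,x_e\ge K$ is valid for $\mathrm{ST}(H)$. Every $x\in\mathrm{ST}(H)^{(K)}$ satisfies it, and taking expectations gives $K\le6\kappa\,c^Tx$. This is the stated bound. Lemma 2.1(a) transfers it to hub instances. □

**COROLLARY 5.4.** *The supremum of $\operatorname{gap}_K$ over all hub instances is at least $18/17$ for every $K$, and it tends to $18/17$ as $K\to\infty$.*

## 6. Two special nodes

In case (B), Theorem 4.8 uses the fewest special nodes possible. Let $s,t$ be the only special nodes, and let all other nodes be ordinary. For disjoint nonempty node sets $W_1,\dots,W_p$, let $[W_1,\dots,W_p]$ be the set of edges that join two different ones.

The following inequalities are valid for $2\mathrm{NCON}(G;r)$ [GMS, Remark 5.3 and Theorem 6.2]. The **partition inequality** of a partition of $V$ is
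$$x([W_1,\dots,W_p])\ge\begin{cases}p&\text{if }s,t\text{ lie in different sets},\\p-1&\text{otherwise.}\end{cases}\tag{6.1}$$
For $z\notin\{s,t\}$ and a partition of $V\setminus\{z\}$ with $s\in W_1$ and $t\in W_2$, the **node-partition inequality** is
$$x([W_1,\dots,W_p])+\sum_{i=3}^px([\{z\},W_i])\ge p-1.\tag{6.2}$$

The proof below adapts the weight-splitting idea from matroid intersection [Fr]. For earlier work on spanning networks with one protected pair of nodes, see [BMM].

**THEOREM 6.3.** *Let $G$ be simple, with exactly two special nodes and no optional nodes. Then $2\mathrm{NCON}(G;r)$ is described by (6.1), (6.2), and $0\le x\le1$.*

*Proof.* A set $F$ is feasible exactly when $(V,F)$ is connected and has a cycle through $s$ and $t$. Let $x$ satisfy the system. It suffices to find, for each $c\in\mathbb R^E$, a feasible $F$ with $c(F)\le c^Tx$. Since $x\le1$ and edges of negative cost can always be added to $F$, we may assume $c\ge0$.

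(1) Let $k(A)$ be the number of components of $(V,A)$. We claim that
$$x(E\setminus A)\ge\begin{cases}k(A)-1&\text{for all }A\subseteq E,\\k(A)&\text{if no cycle of }A\text{ contains both }s\text{ and }t.\end{cases}\tag{6.4}$$
Inequality (6.1) for the components of $A$ gives the first bound. It also gives the second if $s$ and $t$ lie in different components.

In the remaining case, either $st$ is a bridge of $A$, or a node $z$ separates $s$ from $t$ in their component $C$. For a bridge, apply (6.1) to the components of $A-st$ and use $x_{st}\le1$. For a separating node, split $C\setminus\{z\}$ into sets $W_1\ni s$ and $W_2\ni t$ with no edge of $A$ between them, and apply (6.2) to these sets and the other components.

If $st\in E$, subdivide it by an ordinary node. One half keeps the cost and the $x$-value of $st$, and the other gets cost 0 and value 1. Contracting the second half shows that (6.4) still holds for all $A$ containing every edge of cost zero, and that a feasible set of the new graph gives one of $G$ at the same cost. We use (6.4) only for such $A$. So we may assume that $s$ and $t$ are nonadjacent.

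(2) By (6.4) for $A=E$, the graph is connected and has a cycle through $s$ and $t$. Let $T$ be a minimum spanning tree. Call $e\in T$ and $f\notin T$ **partners** if $e$ lies on the fundamental cycle of $f$. Call an edge set **closed** if it contains the fundamental cycles of all its nontree edges.

A cycle contained in the union of two disjoint closed sets lies in one of them. Indeed, its intersection with either set is a sum modulo 2 of fundamental cycles, and so has even degrees.

Form a digraph with node set $E$. For partners $e\in T$ and $f\notin T$, include an arc $e\to f$ of length 0 and an arc $f\to e$ of length $c_f-c_e\ge0$. Let $\ell_g$ be the distance from the set $\delta(s)$ to $g$. The reachable and the unreachable edges form closed sets, so some edge of $\delta(t)$ is reachable. Put
$$\Lambda:=\min\{\ell_g+c_g\mid g\in\delta(t)\},$$
and then set $\ell_g:=\Lambda$ for unreachable $g$. All partners satisfy
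$$\ell_f\le\ell_e,\qquad\ell_e+c_e\le\ell_f+c_f.\tag{6.5}$$

(3) For $\theta\in\mathbb R$, the sets $\{g\mid\ell_g+c_g<\theta\}$ and $\{g\mid\ell_g>\theta\}$ are disjoint, and they are closed by (6.5). Their union $A_\theta$ therefore has $k(A_\theta)=|T\setminus A_\theta|+1$.

If $0<\theta<\Lambda$, the first set misses $\delta(t)$ and the second misses $\delta(s)$. Then no cycle of $A_\theta$ contains both $s$ and $t$. For all but finitely many $\theta$, the set $A_\theta$ contains every edge of cost zero. Integrating (6.4) gives
$$c^Tx=\int_{-\infty}^{\infty}x(E\setminus A_\theta)\,d\theta\ge c(T)+\Lambda.$$

(4) Among the directed paths $g_0,\dots,g_m$ from $\delta(s)$ to $\delta(t)$ whose length plus $c_{g_m}$ equals $\Lambda$, take one with fewest arcs. Then $m\ge1$. Obtain $F$ from $T$ by adding all $g_i\notin T$ and deleting all $g_i\in T$ with $0<i<m$. Summing the arc lengths shows that $c(F)=c(T)+\Lambda$.

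The set $F-g_0$ arises from $T$ by exchanging the pairs $(g_i,g_{i+1})$ with $g_i\in T$. These pairs satisfy the first inequality of (6.5) with equality. Suppose that the same elements had a second perfect matching into partners. By summation, all its pairs would satisfy that inequality with equality as well. One of them would be $(g_i,g_j)$ with $g_i\in T$ and $j>i+1$, and this arc would give a path of the same length with fewer arcs. So the matching is unique.

An exchange along a unique perfect matching of partners yields a spanning tree [S, Theorem 39.13]. Hence $F-g_0$ is a spanning tree. The same argument, applied to the pairs $(g_i,g_{i+1})$ with $g_i\notin T$ and the second inequality of (6.5), shows that $F-g_m$ is a spanning tree.

Thus $F$ is connected, and its only cycle contains $g_0\in\delta(s)$ and $g_m\in\delta(t)$. So $F$ is feasible, and $c(F)\le c^Tx$ by (3). □

## 7. Concluding remarks

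No family of inequalities with bounded coefficients in the edge variables can turn the one percent observed in [GMS] into a general guarantee. The constant $C$ obtained in Theorem 4.8 is very large, so this is a worst-case statement and says little about networks of practical size.

The value $18/17$ has been proved exact only for hub instances and three-terminal Steiner trees. For general 2ECON and 2NCON instances it is a lower bound. We have not determined whether coefficients of order $\sqrt{|V|}$ suffice below the threshold. It also remains open whether a constant gap persists for all $K$ in the 2ECON problem without optional nodes.
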